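# The Approximation Threshold for Selecting Almost $m$ Well-Separated Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

The STEM algorithm for clustering time series begins by selecting $m$ prototypes, among $N$ candidates on a unit sphere, whose largest mutual correlation is as small as possible. Springer ([Spri 13]) described this step as a discrete form of Tammes' problem. In optimization it is known as max-min dispersion. If the optimal correlation is $\rho$, the usual greedy selection guarantees $\sqrt{(1+\rho)/2}$, which corresponds to the classical factor $2$ in Euclidean distance.

We determine what polynomial time can achieve when the dimension is part of the input and an arbitrarily small fraction of the prototypes may be dropped. For every fixed $\varepsilon>0$, an exchange method finds at least $(1-\varepsilon)m$ prototypes with mutual correlation at most

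$$\sqrt{\frac{1+2\rho}{3}}\,. \tag{1}$$

This value is optimal at every level $\rho\in(0,1)$: guaranteeing any smaller value is NP-hard once $\varepsilon$ is small enough. For this relaxed problem, the best factor in Euclidean distance is therefore exactly $\sqrt3$. The guarantee (1) also holds for the coherence of a subfamily of a unit norm frame, where it is optimal for $\rho\ge 1/4$.

For exactly $m$ prototypes, a second algorithm improves the greedy guarantee by an amount that depends on the smallest distance between two candidates. A uniform improvement for exactly $m$ prototypes remains open.

# Chapter 1. Introduction

A partitioning method for time series needs prototypes that differ clearly from each other. The Short Time Series Expression Miner (STEM) of Ernst, Nau and Bar-Joseph ([Erns 05]) makes this precise. From a finite set $P$ of candidate profiles it seeks a solution of

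$$\max_{R\subseteq P,\ |R|=m}\ \ \min_{p,q\in R,\ p\ne q}\ \operatorname{dis}(p,q), \tag{1.1}$$

where dis is one minus the Bravais-Pearson correlation. After centering and normalization, the profiles are unit vectors and $\operatorname{dis}(p,q)=1-\langle p,q\rangle=\frac12\|p-q\|^2$. Thus (1.1) is Tammes' problem restricted to a candidate set ([Spri 13], Sections 3.1 and 3.2). The problem is NP-hard. STEM treats it greedily, and Springer replaced it by the minimization of a penalized frame potential. We ask how well (1.1) itself can be solved.

The greedy method loses at most a factor $2$ in distance, hence a factor $4$ in dis. This was shown by Tamir ([Tami 91]) and by Ravi, Rosenkrantz and Tayi ([Ravi 94]). The latter also proved that $2$ is optimal in general metric spaces unless P = NP. Chen and Dumitrescu ([Chen 25]) give a recent account of the geometric case. To our knowledge, no smaller factor was known in Euclidean spaces of unbounded dimension, even if a small fraction of the $m$ points may be dropped.

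Our central result, Theorems 3.4 and 4.1, settles the version in which such a loss is allowed. Suppose that $P$ contains $m$ points with mutual correlation at most $\rho\in(0,1)$.

- For every fixed $\varepsilon>0$, one can find in polynomial time at least $(1-\varepsilon)m$ points with mutual correlation at most $\sqrt{(1+2\rho)/3}$.
- For every $\eta>0$, there is an $\varepsilon>0$ for which the same task with the bound $\sqrt{(1+2\rho)/3}-\eta$ is NP-hard.

The optimal factor is thus $3$ in dis and $\sqrt3$ in distance. The selected points can be completed to exactly $m$ points that satisfy the greedy guarantee. The lower bound concerns arbitrary candidate sets in growing dimension, not the particular grid of profiles used by STEM.

The algorithm combines two known ideas. An open ball of radius $\delta/\sqrt3$ contains at most two points of a $\delta$-separated set, a fact that Nagarajan, Schieber and Shachnai ([Naga 20]) used for the Euclidean $k$-supplier problem. Local exchanges for packing problems were analyzed by Hurkens and Schrijver ([Hurk 89]). The ideas fit together because the exchange argument only needs a bound on the number of neighbors in the unknown optimal set. The lower bound requires a new embedding of subdivided graphs into the sphere, adapted to each value of $\rho$.

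Chapter 2 fixes the notation and examines the greedy method. Chapter 3 presents the exchange method, and Chapter 4 proves its optimality. Chapter 5 treats exactly $m$ prototypes and discusses related problems. Chapter 6 collects open questions.

# Chapter 2. Prototype Selection on the Unit Sphere

We treat two similarity measures at once:

- the *correlation* $\operatorname{sim}(p,q)=\langle p,q\rangle$ of unit vectors in $\mathbb R^d$;
- the *absolute correlation* $\operatorname{sim}(p,q)=|\langle p,q\rangle|$ of unit vectors in $\mathbb R^d$ or $\mathbb C^d$.

In both cases $\operatorname{dis}=1-\operatorname{sim}$. The second measure suits the clustering of contrary expression patterns in Section 6.3 of [Spri 13].

Throughout, $P$ is a set of $N$ unit vectors with rational coordinates, distinct elements of $P$ have similarity less than $1$, and $3\le m\le N$.

**Definition 2.1.** *For $R\subseteq P$ let $\mathcal M(R)=\max\{\operatorname{sim}(p,q):p,q\in R,\ p\neq q\}$, and let*

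$$\rho_m(P)=\min_{R\subseteq P,\ |R|=m}\mathcal M(R).$$

*A minimizing set is called optimal. The conflict graph $G_\sigma$ has vertex set $P$, and two distinct points are adjacent if their similarity exceeds $\sigma$.*

Thus $\mathcal M(R)\le\sigma$ holds if and only if $R$ is independent in $G_\sigma$. For the absolute correlation, $\mathcal M$ is the maximal frame correlation, or coherence, from the theory of Grassmannian frames ([Stro 03]).

## 2.1 Separated Points in a Spherical Cap

The following estimate is a weighted form of the classical argument of Rankin ([Rank 55]).

**Lemma 2.2.** *Let $a,p_1,\dots,p_n$ be unit vectors with $\operatorname{sim}(a,p_i)>\sigma\ge0$ for all $i$. Let $w_1,\dots,w_n\ge0$ have sum $1$. Then*

$$2\sum_{i<\ell}w_iw_\ell\operatorname{dis}(p_i,p_\ell)<1-\sigma^2 .$$

*Proof.* For the absolute correlation, first multiply each $p_i$ by a unimodular scalar so that $\langle p_i,a\rangle$ is real and positive. In both cases, $y=\sum_iw_ip_i$ then satisfies $\|y\|\ge\langle y,a\rangle>\sigma$. On the other hand,

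$$\|y\|^2=\sum_{i,\ell}w_iw_\ell\operatorname{Re}\langle p_i,p_\ell\rangle\le1-2\sum_{i<\ell}w_iw_\ell\operatorname{dis}(p_i,p_\ell).\qquad\square$$

Define

$$\sigma_j(\rho)=\sqrt{\frac{1+j\rho}{j+1}}\,,\qquad j=1,2,\dots \tag{2.1}$$

**Corollary 2.3.** *Let $O$ be optimal, $\rho=\rho_m(P)$ and $1\le j<m$. Then $\sigma_j(\rho)$ is real and $\rho\le\sigma_j(\rho)<1$. Every unit vector $a$ satisfies $\operatorname{sim}(a,o)>\sigma_j(\rho)$ for at most $j$ points $o\in O$.*

*Proof.* The squared norm of a sum of $j+1$ points of $O$ is at most $(j+1)(1+j\rho)$. Hence $1+j\rho\ge0$. The inequalities for $\sigma_j$ follow from $\rho\le\sigma_j^2<1$.

If $j+1$ points of $O$ had similarity greater than $\sigma_j$ to $a$, Lemma 2.2 with equal weights would give $\frac j{j+1}(1-\rho)<1-\sigma_j^2$. But the two sides are equal. $\square$

In terms of dissimilarities,

$$1-\sigma_j(\rho)=\frac{j\,(1-\rho)}{(j+1)(1+\sigma_j(\rho))}\ \ge\ \frac{j}{2(j+1)}\,(1-\rho). \tag{2.2}$$

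So $\sigma_1$ corresponds to the factor $4$, and $\sigma_2$ to the factor $3$.

## 2.2 On the Greedy Method

Given a nonempty set $R$, a *greedy step* adds a point of $P\setminus R$ whose largest similarity to the points of $R$ is minimal. The known guarantee takes the following form on the sphere.

**Proposition 2.4.** *Let $\rho=\rho_m(P)$ and $0<|R|<m$. The point added by a greedy step has similarity at most $\sigma_1(\rho)$ to every point of $R$.*

*Proof.* Let $O$ be optimal. By Corollary 2.3, each $a\in R$ has similarity greater than $\sigma_1$ to at most one point of $O$. Hence some $o\in O$ has similarity at most $\sigma_1$ to all points of $R$. Since $\sigma_1<1$, this point is not in $R$. $\square$

Dropping prototypes does not improve this guarantee.

**Example 2.5.** Let $0<\eta\le\rho<1$, and let $e_0,a_1,b_1,\dots,a_n,b_n$ be orthonormal. Put

$$o_i^\pm=\eta e_0+\beta a_i\pm\sqrt{\tfrac{1-\rho}2}\;b_i,\qquad \beta=\sqrt{\tfrac{1+\rho}2-\eta^2}\,.$$

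Take $e_0$, the $a_i$ and the $o_i^\pm$ as candidates. The $m=2n+1$ points $e_0,o_i^\pm$ have mutual similarity at most $\rho$.

Started at $e_0$, the greedy method first selects all the $a_i$. Every remaining candidate has similarity $\beta$ to one of them. As $\eta\to0$, we have $\beta\to\sigma_1(\rho)$. Thus the greedy method can reach its worst case after about half of its steps.

# Chapter 3. An Exchange Method

In this chapter we lower the guarantee from $\sigma_1$ to $\sigma_2$. Section 3.1 contains the algorithm and its analysis. Section 3.2 describes what can be gained by dropping more prototypes.

## 3.1 Stable Sets in the Conflict Graph

For vertex sets $A$ and $B$ in a graph, let $N_A(B)$ be the set of vertices of $A$ with a neighbor in $B$.

**Definition 3.1.** *Let $A$ be independent. An independent set $B$ disjoint from $A$ is an improvement of $A$ if $|N_A(B)|<|B|$. We call $A$ $t$-stable if it has no improvement with at most $t$ elements.*

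If $B$ is an improvement, then $(A\setminus N_A(B))\cup B$ is independent and larger than $A$.

**Lemma 3.2.** *Let $A$ and $O$ be independent sets in a finite graph. Suppose that every vertex of $A$ has at most two neighbors in $O$. For a connected component $C$ of the subgraph induced by $A\,\triangle\,O$, write $A_C=A\cap C$ and $O_C=O\cap C$.*

*(i) If $A$ is $t$-stable, then $|A|\ge\frac t{t+1}|O|$.*

*(ii) If $|A|<|O|$, there is a component $C$ such that $O_C$ is an improvement of $A$ and every vertex of $A_C$ has exactly two neighbors in $O_C$.*

*Proof.* Every edge of $C$ joins $A_C$ to $O_C$. Since $C$ is connected, its number of edges $e(C)$ satisfies

$$|A_C|+|O_C|-1\le e(C)\le2|A_C|. \tag{3.1}$$

Hence $|A_C|\ge|O_C|-1$. Call $C$ deficient if equality holds.

No vertex of $O$ has a neighbor in $A\cap O$, so $N_A(O_C)\subseteq A_C$. For deficient $C$, the set $O_C$ is therefore an improvement. Moreover, (3.1) then gives $e(C)=2|A_C|$, so every vertex of $A_C$ has two neighbors in $O_C$. If $|A|<|O|$, some component is deficient, and (ii) follows.

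If $A$ is $t$-stable, every deficient component has $|O_C|\ge t+1$. Thus $|A_C|\ge\frac t{t+1}|O_C|$ holds for all components. Summing and adding $|A\cap O|$ proves (i). $\square$

**Algorithm 3.3.** Let $t\ge1$ be an integer and $m'=\lceil tm/(t+1)\rceil$.

1. Run through the similarities $\sigma$ of pairs of distinct candidates in increasing order.
2. For the current $\sigma$, start with $A=\emptyset$. Apply improvements of size at most $t$ in $G_\sigma$ until $A$ is $t$-stable.
3. If $|A|<m'$, return to step 2 with the next $\sigma$. Otherwise let $R'$ consist of $m'$ points of $A$.
4. Extend $R'$ by greedy steps to a set $R$ of $m$ points.

**Theorem 3.4.** *Let $\rho=\rho_m(P)$, for either similarity measure. Once the similarities are computed, Algorithm 3.3 takes $N^{t+O(1)}$ operations. It returns $R'\subseteq R\subseteq P$ with*

$$|R'|\ge\frac t{t+1}\,m,\qquad \mathcal M(R')\le\sqrt{\frac{1+2\rho}3}\,,$$

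*and*

$$|R|=m,\qquad \mathcal M(R)\le\sqrt{\frac{1+\rho}2}\,.$$

*In particular, the mutual dissimilarities in $R'$ are at least one third of the optimal value in (1.1).*

*Proof.* Let $O$ be optimal, and let $\sigma$ be the largest value in step 1 that does not exceed $\sigma_2(\rho)$. Such a value exists, and $\sigma\ge\rho$, because $\rho$ occurs in step 1 and $\rho\le\sigma_2(\rho)$.

Then $G_\sigma=G_{\sigma_2(\rho)}$, and $O$ is independent in this graph. By Corollary 2.3, every vertex has at most two neighbors in $O$. Lemma 3.2 (i) shows that every $t$-stable set has at least $m'$ elements. Hence the loop ends at $\sigma$ or earlier, which proves the claims on $R'$.

The claim on $R$ follows from Proposition 2.4 and $\sigma_2\le\sigma_1$. The last assertion follows from (2.2).

There are fewer than $N^2$ thresholds and at most $N$ improvements for each. An improvement is found by inspecting the sets of at most $t$ vertices. $\square$

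**Corollary 3.5.** *Let $\varepsilon>0$ be fixed. Suppose that a finite set in $\mathbb Q^d$ contains $m$ points at mutual Euclidean distance at least $\delta$. Then one can find in polynomial time at least $(1-\varepsilon)m$ of its points at mutual distance at least $\delta/\sqrt3$.*

*Proof.* For arbitrary points $a,p_1,p_2,p_3$,

$$\sum_{i<\ell}\|p_i-p_\ell\|^2=3\sum_i\|p_i-a\|^2-\Big\|\sum_i(p_i-a)\Big\|^2\le3\sum_i\|p_i-a\|^2 .$$

So no point is closer than $\delta/\sqrt3$ to three of the $m$ separated points. Run steps 1 to 3 with $t=\lceil1/\varepsilon\rceil$, using the pairwise distances in decreasing order as thresholds. Two points are in conflict if their distance is below the threshold. The claim follows from Lemma 3.2 (i) as before. $\square$

**Remark 3.6.** Let $\tilde m=\lceil(1+1/t)m\rceil\le N$. Applying Theorem 3.4 to $\tilde m$ gives $m$ prototypes with similarity at most $\sigma_2(\rho_{\tilde m}(P))$. Thus the factor $3$ is nearly attained with exactly $m$ prototypes whenever the optimal dissimilarities for $m$ and $\tilde m$ have a ratio close to $1$. $\triangle$

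## 3.2 Influence of the Number of Prototypes

For $j\ge3$, the role of Lemma 3.2 is taken by the following result.

**Theorem 3.7** (Hurkens and Schrijver, [Hurk 89]). *Let $j\ge3$ and $r\ge1$. Let $E_1,\dots,E_n$ be subsets of a finite set $V$. Suppose that each element of $V$ lies in at most $j$ of these sets, and that any collection of at most $2r$ of them has a system of distinct representatives. Then*

$$|V|\ge c_{j,r}\,n,\qquad c_{j,r}=\frac{2(j-1)^r-2}{j(j-1)^r-2}\,.$$

**Corollary 3.8.** *Let $j\ge3$ and $\varepsilon>0$ be fixed, and let $m>j$. In polynomial time one can find at least $(2/j-\varepsilon)m$ candidates with mutual similarity at most $\sigma_j(\rho_m(P))$.*

*Proof.* Choose $r$ with $c_{j,r}\ge2/j-\varepsilon$. Let $O$ be optimal, and let $A$ be $2r$-stable in the conflict graph at $\sigma_j(\rho_m(P))$.

Apply Theorem 3.7 to $V=A\setminus O$ and the sets $N_A(\{o\})$, $o\in O\setminus A$. Its first assumption is Corollary 2.3. Its second follows from stability and Hall's theorem. Since $c_{j,r}\le1$, we obtain $|A|\ge c_{j,r}m$. The threshold is found as in Algorithm 3.3. $\square$

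# Chapter 4. Optimality of the Threshold

Below $\sigma_2(\rho)$, a candidate can be in conflict with three points of an optimal set. We show that this already makes the selection of almost $m$ prototypes hard.

**Theorem 4.1.** *Let $\rho\in(0,1)$ and $\eta>0$. There is an $\varepsilon>0$ such that, given $m$ and a set $P$ of rational unit vectors in some $\mathbb R^d$, it is NP-hard to distinguish between the following cases for the correlation:*

*(i) $\rho_m(P)\le\rho$.*

*(ii) Every $R\subseteq P$ with $|R|\ge(1-\varepsilon)m$ satisfies $\mathcal M(R)>\sqrt{(1+2\rho)/3}-\eta$.*

*If $\rho\ge1/4$, the same holds for the absolute correlation.*

Section 4.1 embeds a single junction with three long legs. Section 4.2 joins such pieces and completes the proof.

## 4.1 Spiders on the Sphere

A *spider* is a tree formed by three paths with a common endpoint. In a flat space, straight legs at angles of $120^\circ$ would serve our purpose. On the sphere, straight legs return to their starting point. They must therefore turn into new directions without coming close to any earlier point.

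**Lemma 4.2.** *Let $\rho\in[0,1)$ and $s=\sigma_2(\rho)$. The vertices of every finite spider can be represented by real unit vectors such that adjacent vertices have inner product $s$, and distinct non-adjacent vertices have inner product at most $\rho$. If $\rho\ge0.23$, the latter inner products lie in $[-\rho,\rho]$.*

*Proof.* We use $3s^2=1+2\rho$ and $\rho\le s<1$ throughout.

*Step 1: the junction.* Choose unit vectors $e_1,e_2,e_3\in\mathbb R^3$ with mutual inner products $\rho$. Then $c_0=(e_1+e_2+e_3)/(3s)$ is a unit vector with $\langle c_0,e_i\rangle=s$.

For unit vectors $c,e$ with $\langle c,e\rangle=s$, define

$$z=z(c,e)=\tfrac12(3s\,e-c).$$

This is the recursion of the spherical function on the 3-regular tree. Direct calculation gives

$$\langle z,e\rangle=s,\qquad\langle z,c\rangle=\rho,\qquad\|z\|^2=\frac{1+\rho}2 . \tag{4.1}$$

If a vector $w$ satisfies $\langle w,c\rangle=s$ and $\langle w,e\rangle=\rho$, then

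$$\langle z,w\rangle=r_3:=\frac{s(3\rho-1)}2 . \tag{4.2}$$

For $z_i=z(c_0,e_i)$ and $i\ne\ell$, we obtain $\langle z_i,e_\ell\rangle=r_3$ and

$$\langle z_i,z_\ell\rangle=r_4:=\frac{3s\,r_3-\rho}2=\frac{6\rho^2-\rho-1}4 . \tag{4.3}$$

Both numbers are at most $\rho$, since

$$r_3\le\max\Big\{0,\frac{3\rho-1}2\Big\},\qquad 4(r_4-\rho)=(6\rho+1)(\rho-1).$$

For $\rho\ge0.23$, both are at least $-\rho$, since

$$r_3\ge\min\Big\{0,\frac{3\rho-1}2\Big\},\qquad 4(r_4+\rho)=6\rho^2+3\rho-1>0.$$

*Step 2: a matrix inequality.* Put

$$\Gamma=\begin{bmatrix}1&s&\rho\\ s&1&s\\ \rho&s&1\end{bmatrix},\qquad v=\begin{bmatrix}1\\ \rho/s\\ \lambda\end{bmatrix},\qquad \lambda=\max\Big\{\frac{\rho}{1+2\rho},\ \frac{3\rho-1}2\Big\}.$$

Note that $0\le\lambda\le\rho$. We claim that

$$\Gamma-\frac{1+\rho}2\,vv^T\quad\text{is positive semidefinite.} \tag{4.4}$$

The matrix $\Gamma$ is the Gramian of $(e_1,c_0,e_2)$. By (4.1), Gram-Schmidt orthogonalization of this triple gives

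$$e_1,\qquad c_0-s\,e_1,\qquad e_2-z(e_1,c_0),$$

with squared norms $1$, $1-s^2$ and $(1-\rho)/2$. Hence $\Gamma$ is positive definite and

$$v^T\Gamma^{-1}v=1+\frac{(\rho/s-s)^2}{1-s^2}+\frac2{1-\rho}\Big(\lambda-\frac{3\rho-1}2\Big)^2 .$$

The second term equals $\frac{1-\rho}{2(1+2\rho)}$. Furthermore, $\lambda-\frac{3\rho-1}2=\frac{1-\rho}2\,q$ with

$$q=\max\Big\{0,\ 1-\frac{4\rho^2}{(1-\rho)(1+2\rho)}\Big\}\in[0,1].$$

Since

$$q^2\le q\le1-\frac{2\rho^2}{(1+\rho)(1+2\rho)}=\frac2{1+\rho}-\frac1{1+2\rho}\,,$$

we conclude that

$$v^T\Gamma^{-1}v=1+\frac{1-\rho}2\Big(\frac1{1+2\rho}+q^2\Big)\le\frac2{1+\rho}\,.$$

This is equivalent to (4.4).

*Step 3: the legs.* We extend each leg by blocks of three vertices. Suppose that a leg currently ends with the vectors $c,e$, and let $z=z(c,e)$.

Adjoin a new copy of $\mathbb R^3$, orthogonal to everything used so far. In it, choose $f_1,f_2,f_3$ whose Gramian is the matrix in (4.4). Append

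$$w'=z+f_1,\qquad c'=\frac\rho s\,z+f_2,\qquad e'=\lambda z+f_3$$

to the leg, in this order. By (4.1), their Gramian is $\Gamma$. So they are unit vectors, and the required relations hold within the block.

The orthogonal projection of $z(c',e')$ onto the previously used space is $\lambda'z$, where

$$\lambda'=\frac12\Big(3s\lambda-\frac\rho s\Big)=\frac{(1+2\rho)\lambda-\rho}{2s}\,.$$

From $\frac\rho{1+2\rho}\le\lambda\le\rho$ we get $0\le\lambda'\le\rho/s\le1$.

By induction, the three vectors of the $k$-th block after $e$ project onto that space as $v_i(\lambda')^{k-1}z$, $i=1,2,3$. Thus every vertex $x$ beyond $e$ on this leg has projection $\theta z$, where

$$\theta=1\ \text{ if } x=w',\qquad 0\le\theta\le\rho/s\ \text{ otherwise.} \tag{4.5}$$

*Step 4: the remaining pairs.* By (4.1), $\langle x,e\rangle=\theta s$. This equals $s$ for the neighbor $x=w'$ and lies in $[0,\rho]$ otherwise.

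By (4.1) and (4.2), the inner products of $x$ with the other vectors of the block containing $e$ are $\theta\rho$ and $\theta r_3$. The same holds for the junction when $e=e_i$.

Finally, let $x$ and $x'$ be appended to different legs $i$ and $\ell$. Their components outside the initial $\mathbb R^3$ are orthogonal. Hence

$$\langle x,x'\rangle=\theta\theta'\langle z_i,z_\ell\rangle=\theta\theta'r_4,\qquad\theta,\theta'\in[0,1].$$

This covers all pairs. The bounds on $r_3$ and $r_4$ from Step 1 prove both assertions. $\square$

## 4.2 Subdivided Graphs

For a simple graph $H$, let $H_L$ arise by replacing every edge with a path of length $L$. We join the spiders of $H_L$ by a partition of unity.

**Lemma 4.3.** *Let $\rho\in[0,1)$, let $L\ge3$, and let $H$ have maximal degree at most $3$. There are real unit vectors $p_u$, indexed by the vertices of $H_L$, such that for $u\ne u'$*

$$\langle p_u,p_{u'}\rangle=\sigma_2(\rho)\cos\frac\pi{2L}\quad\text{if $u,u'$ are adjacent},\qquad \langle p_u,p_{u'}\rangle\le\rho\quad\text{otherwise.}$$

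*If $\rho\ge0.23$, then $|\langle p_u,p_{u'}\rangle|\le\rho$ in the second case.*

*Proof.* For a vertex $b$ of $H$, let $T_b$ be the union of $b$ and the paths replacing the edges at $b$. This tree is part of a spider with legs of length $L$. Let $\phi_b$ be the embedding of $T_b$ given by Lemma 4.2. Put

$$\chi_b(u)=\cos\frac{\pi\operatorname{dist}(b,u)}{2L}\quad\text{for }u\in T_b,$$

and $\chi_b(u)=0$ otherwise. Define

$$p_u=\bigoplus_b\chi_b(u)\,\phi_b(u).$$

Suppose that $u$ lies on the path from $b$ to $b'$, at distance $i$ from $b$. Then $\chi_b(u)=\cos\frac{\pi i}{2L}$ and $\chi_{b'}(u)=\sin\frac{\pi i}{2L}$, and all other weights vanish. Hence $\sum_b\chi_b(u)^2=1$. This also holds for isolated vertices, so every $p_u$ is a unit vector.

Two adjacent vertices lie on one such path and are adjacent in both $T_b$ and $T_{b'}$. The addition formula for the cosine gives their inner product.

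Two non-adjacent vertices are non-adjacent in every $T_b$ containing both. Their inner product is a combination of values covered by Lemma 4.2, with the nonnegative coefficients $\chi_b(u)\chi_b(u')$. These have sum at most $1$ by the Cauchy-Schwarz inequality. $\square$

We need two known facts on the independence number $\alpha$.

**Theorem 4.4** (Berman and Karpinski, [Berm 99]). *There is a $\gamma>0$ with the following property. Given a graph $H$ on $n$ vertices with maximal degree at most $3$, and an integer $k\le n$, it is NP-hard to distinguish $\alpha(H)\ge k$ from $\alpha(H)\le k-\gamma n$.*

**Lemma 4.5** (Poljak, [Polj 74]). *Replacing an edge by a path of length three increases $\alpha$ by exactly one. Consequently, for odd $L$,*

$$\alpha(H_L)=\alpha(H)+\frac{L-1}2\,|E(H)|.$$

*Proof of Theorem 4.1.* Choose $\rho'\in(0,\rho)$ and an odd $L\ge3$ with

$$\sigma_2(\rho')\cos\frac\pi{2L}>\sigma_2(\rho)-\eta .$$

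If $\rho\ge1/4$, choose $\rho'\ge0.23$ in addition. Given $(H,k)$ as in Theorem 4.4, apply Lemma 4.3 with $\rho'$.

We may use the same embedded spider for every vertex of $H$. Up to the position of their at most two nonzero coordinate blocks, the vectors $p_u$ then come from a finite list that depends only on $\rho'$ and $L$. Rational points are dense on every unit sphere. Replace the list, once and for all, by sufficiently close rational unit vectors.

The resulting set $P$ is computable in polynomial time and has the following properties.

- Adjacent vertices of $H_L$ have inner product greater than $\sigma_2(\rho)-\eta$ and less than $1$.
- Non-adjacent vertices have inner product at most $\rho$. If $\rho\ge1/4$, this also holds in absolute value.

Put $m=k+\frac{L-1}2|E(H)|$ and $\varepsilon=\gamma/(2L)$. Since $|E(H)|\le3n/2$, we have $m\le Ln$.

If $\alpha(H)\ge k$, then $\alpha(H_L)\ge m$ by Lemma 4.5, and (i) holds. If $\alpha(H)\le k-\gamma n$, then

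$$\alpha(H_L)\le m-\gamma n<(1-\varepsilon)m .$$

Every set of at least $(1-\varepsilon)m$ vertices then contains an edge, and (ii) holds. $\square$

**Corollary 4.6.** *Suppose that $\mathrm P\ne\mathrm{NP}$, and let $1\le\kappa<3$. There is an $\varepsilon>0$ such that no polynomial-time algorithm always finds at least $(1-\varepsilon)m$ candidates with mutual dissimilarity at least $(1-\rho_m(P))/\kappa$. In the same sense, the factor $\sqrt3$ in Corollary 3.5 is optimal.*

*Proof.* By (2.2), the quotient $(1-\rho)/(1-\sigma_2(\rho))$ tends to $3$ as $\rho\to1$. Choose $\rho\ge1/4$ such that

$$\eta=\frac{1-\rho}\kappa-\big(1-\sigma_2(\rho)\big)>0 .$$

In case (i) of Theorem 4.1, such an algorithm would return a set $R$ with $\mathcal M(R)\le\sigma_2(\rho)-\eta$. In case (ii), no such set exists. The Euclidean statement follows from $\|p-q\|^2=2(1-\langle p,q\rangle)$. $\square$

# Chapter 5. Selecting Exactly $m$ Prototypes

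Algorithm 3.3 loses prototypes because it cannot find the large improvements in Lemma 3.2 (ii). At a somewhat higher threshold, each of these improvements is determined by any one of its points. This gives a method without loss.

## 5.1 Improvements of Unbounded Size

**Theorem 5.1.** *For either similarity measure, let $\Delta=1-\rho_m(P)$ be the optimal value in (1.1). Let $\Delta_0=1-\mathcal M(P)$ be the smallest dissimilarity of two distinct candidates. In polynomial time one can find $R\subseteq P$ with $|R|=m$ and*

$$\mathcal M(R)\le\sigma_*:=\sqrt{1-\frac{2\Delta^2}{4\Delta-\Delta_0}}\ . \tag{5.1}$$

*In particular, the mutual dissimilarities in $R$ are at least $\Delta/(4-\Delta_0/\Delta)$.*

*Proof.* Write $\rho=\rho_m(P)$. We may assume that $\rho$ is known, since we can try all pairwise similarities and keep the best set of $m$ points found. From $0<\Delta_0\le\Delta$ we obtain

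$$\rho\le\sigma_2(\rho)\le\sigma_*<\sigma_1(\rho). \tag{5.2}$$

We work in $G_{\sigma_*}$. An optimal set $O$ is independent, and by Corollary 2.3 every vertex has at most two neighbors in $O$.

Let $u$ be a neighbor of $a$. Call $p$ a *partner of $u$ at $a$* if $p$ is a neighbor of $a$ and $\operatorname{sim}(u,p)\le\rho$. We claim that there is at most one such partner.

Suppose that $p\ne q$ are both partners, and put $w=\Delta/(4\Delta-\Delta_0)\le1/3$. Apply Lemma 2.2 to $u,p,q$ with weights $1-2w,w,w$. It gives

$$1-\sigma_*^2>4w(1-2w)\Delta+2w^2\Delta_0=\frac{2\Delta^2}{4\Delta-\Delta_0}\,,$$

which contradicts (5.1).

Now let $A$ be independent with $|A|<m$. For each $o\in P\setminus A$, compute a set $B(o)$ as follows. Start with $\{o\}$. Whenever a point of the current set has a partner at one of its neighbors in $A$, add this partner. Stop when nothing new is added. This takes polynomial time.

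Let $C$ be the component from Lemma 3.2 (ii), and let $o\in O_C$. If $u\in O_C$ has a neighbor $a\in A$, then $a\in A_C$. So $a$ has a second neighbor in $O_C$. This point is a partner of $u$ at $a$, and hence the only one. It follows that $B(o)\subseteq O_C$. Since $C$ is connected, $B(o)=O_C$.

Thus at least one of the sets $B(o)$ is an improvement of $A$. We test them all and apply one that is. Starting with $A=\emptyset$, at most $m$ rounds produce an independent set with at least $m$ points.

The last assertion follows from $1-\sigma_*\ge(1-\sigma_*^2)/2$. $\square$

**Remark 5.2.** By (5.2), the guarantee is strictly better than that of the greedy method for every candidate set. It is a uniform improvement on every class of instances with $\Delta_0/\Delta$ bounded away from zero. As $\Delta_0/\Delta\to0$, it tends to the greedy guarantee. $\triangle$

## 5.2 Related Problems

If no vertex of a graph has three pairwise non-adjacent neighbors, a maximum independent set can be found in polynomial time by the algorithms of Minty ([Mint 80]) and Sbihi ([Sbih 80]). These do not apply to $G_{\sigma_2(\rho)}$. Corollary 2.3 only excludes three neighbors with mutual similarity at most $\rho$, whereas non-adjacent points may have similarity up to $\sigma_2(\rho)$.

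In fixed dimension the situation is different. The exact problem is NP-hard already in the plane ([Wang 88]). However, grid methods such as the shifting technique of Hochbaum and Maass ([Hoch 85]) find almost $m$ points with almost optimal separation; see also [Adda 22]. Their cost grows rapidly with $d$. In Algorithm 3.3, the dimension enters only through the computation of inner products.

Geometric hardness proofs by subdividing graphs of degree three are classical. Feder and Greene ([Fede 88]) used them for clustering in the plane. Chapter 4 follows this pattern. Lemmas 4.2 and 4.3 supply what is needed in addition: paths of bounded length, so that the gap is a fixed fraction of $m$, and the sharp value for each fixed $\rho$.

# Chapter 6. Brief Discussion and Outlook

When an arbitrarily small fraction of the prototypes may be dropped, the approximation threshold of the selection problem is $\sqrt{(1+2\rho)/3}$ for every optimal correlation $\rho\in(0,1)$, unless P = NP. We have not settled the problem for exactly $m$ prototypes. The following questions remain.

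**(Q1)** Is there a polynomial-time algorithm for exactly $m$ prototypes with a factor below $4$ in dis, uniformly over all candidate sets? By Corollary 4.6, the factor cannot be below $3$ unless P = NP. By Theorem 5.1, it remains to treat instances with small $\Delta_0/\Delta$. In such instances a point can have several nearly equal partners.

**(Q2)** What is the threshold for the coherence when $\rho<1/4$? Theorem 3.4 still applies. For small $\rho$, however, the negative inner products in Lemma 4.2 exceed $\rho$ in absolute value.

**(Q3)** Which fraction of the prototypes can be retained below the threshold? Corollary 3.8 gives a positive fraction at every fixed level above $\sqrt\rho$. We do not know the optimal fraction.

# Bibliography

[Adda 22] R. Addanki, A. McGregor, A. Meliou and Z. Moumoulidou. "Improved Approximation and Scalability for Fair Max-Min Diversification". In: *25th International Conference on Database Theory*, 2022.

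[Berm 99] P. Berman and M. Karpinski. "On Some Tighter Inapproximability Results". In: *Automata, Languages and Programming*, Lecture Notes in Computer Science, Vol. 1644, pp. 200–209, 1999.

[Chen 25] K. Chen and A. Dumitrescu. "A Couple of Simple Algorithms for $k$-Dispersion". arXiv:2511.00692, 2025.

[Erns 05] J. Ernst, G. J. Nau and Z. Bar-Joseph. "Clustering short time series gene expression data". *Bioinformatics*, Vol. 21, pp. i159–i168, 2005.

[Fede 88] T. Feder and D. Greene. "Optimal algorithms for approximate clustering". In: *20th ACM Symposium on Theory of Computing*, pp. 434–444, 1988.

[Hoch 85] D. S. Hochbaum and W. Maass. "Approximation schemes for covering and packing problems in image processing and VLSI". *Journal of the ACM*, Vol. 32, pp. 130–136, 1985.

[Hurk 89] C. A. J. Hurkens and A. Schrijver. "On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems". *SIAM Journal on Discrete Mathematics*, Vol. 2, pp. 68–72, 1989.

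[Mint 80] G. J. Minty. "On maximal independent sets of vertices in claw-free graphs". *Journal of Combinatorial Theory, Series B*, Vol. 28, pp. 284–304, 1980.

[Naga 20] V. Nagarajan, B. Schieber and H. Shachnai. "The Euclidean $k$-Supplier Problem". *Mathematics of Operations Research*, Vol. 45, pp. 1–14, 2020.

[Polj 74] S. Poljak. "A note on stable sets and colorings of graphs". *Commentationes Mathematicae Universitatis Carolinae*, Vol. 15, pp. 307–309, 1974.

[Rank 55] R. A. Rankin. "The closest packing of spherical caps in $n$ dimensions". *Proceedings of the Glasgow Mathematical Association*, Vol. 2, pp. 139–144, 1955.

[Ravi 94] S. S. Ravi, D. J. Rosenkrantz and G. K. Tayi. "Heuristic and Special Case Algorithms for Dispersion Problems". *Operations Research*, Vol. 42, pp. 299–310, 1994.

[Sbih 80] N. Sbihi. "Algorithme de recherche d'un stable de cardinalité maximum dans un graphe sans étoile". *Discrete Mathematics*, Vol. 29, pp. 53–76, 1980.

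[Spri 13] T. Springer. *Total Frame Potential and its Applications in Data Clustering*. PhD thesis, Technische Universität Dortmund, 2013.

[Stro 03] T. Strohmer and R. W. Heath Jr. "Grassmannian frames with applications to coding and communication". *Applied and Computational Harmonic Analysis*, Vol. 14, pp. 257–275, 2003.

[Tami 91] A. Tamir. "Obnoxious Facility Location on Graphs". *SIAM Journal on Discrete Mathematics*, Vol. 4, pp. 550–567, 1991.

[Wang 88] D. W. Wang and Y.-S. Kuo. "A study on two geometric location problems". *Information Processing Letters*, Vol. 28, pp. 281–286, 1988.
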